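# Sharp Reliability–Target Translation for Conformal Decisions with Multiple Uncertain Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibrated forecast can guide a decision through a reliability level, as in conformal robust optimization, or through a performance target, as in conformal robust satisficing. Zhao, Jiang, and Qi (2026) translate targets exactly into reliability levels when the problem is convex, strong duality holds, and only one function is uncertain. We determine what becomes of this translation when these conditions are removed. With $m$ uncertain objective and constraint functions, we compute the exact worst-case translation loss of every norm that aggregates the $m$ fragilities, together with an explicit matching radius. The equally weighted sum loses a factor $(1+\sqrt{4m-3})/2$. A mean–variance rule loses only $2-1/m$, and no fixed rule does better. Both factors equal one at $m=1$, which recovers the known correspondence. For every $m$ and every regular target vector, instance-dependent weights restore an exact translation, although finding a nearly exact one is PPAD-hard. When convexity or strong duality fails, a growth condition still gives the optimal factor $2$.

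## 1. Introduction

Operational plans are often built around a point forecast whose error is calibrated afterward through a conformal score. Conformal robust optimization (ConfRO) uses the score to protect the plan over a ball whose radius encodes a reliability level. Conformal robust satisficing (ConfRS) starts from a target and minimizes fragility, the rate at which the target may be exceeded as the score grows.

Zhao, Jiang, and Qi (2026, Theorem 2) connect the two models. If $\beta<0$ is a subgradient of the minimum fragility at the chosen target, then every ConfRS decision solves ConfRO at radius $-1/\beta$. Their theorem requires convexity in the decision, strong duality for the worst-case problem, and a single uncertain function. Many operational models, including their inventory and facility-location models, have several uncertain constraints. For such models they propose minimizing a weighted sum of fragilities, and they caution that the correspondence may then fail. *How should several fragilities be combined so that a vector of targets still corresponds to one reliability level, and how close can the correspondence be?*

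The obstacle is that each criterion implies its own radius, whereas a conformal set has only one. We measure the mismatch by the *translation loss*: the largest factor by which another decision can undercut all the bounds that ConfRS certifies at a common radius. A loss of one means that the translation is exact. We make four contributions.

1. *A translation theorem for any number of criteria.* For every aggregation norm $G$, Theorem 1 gives a constant $C(G)$ and an explicit radius at which the loss is at most $C(G)$. No other choice of radius guarantees a smaller constant. The case $m=1$ is the decision correspondence of Zhao et al. (2026).

2. *An optimal aggregation rule.* The weighted sum has a loss of order $\sqrt m$ even with the best fixed weights. Theorem 2 reduces the loss to $2-1/m$ by a convex quadratic objective and shows that this is optimal among all fixed rules.

3. *Exact translation and its complexity.* Theorem 3 shows that suitable instance-dependent weights remove the loss entirely. It also shows that attaining a loss of $1+1/(45m)$ is PPAD-hard.

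4. *Translation without convexity or duality.* Theorem 4 gives the sharp factor $2$ for arbitrary decision sets, including mixed-integer ones, and for a class of costs that are convex in the uncertain parameter.

**Table 1.** Worst-case translation loss with $m$ uncertain criteria. Every entry is sharp.

| Setting | Equally weighted sum | Best fixed rule | Best instance-dependent rule |
|---|---|---|---|
| Convexity and strong duality | $(1+\sqrt{4m-3})/2$ | $2-1/m$ | $1$ (under Assumption 3) |
| Either or both dropped (under Assumption 4) | $1+\sqrt m$ | $2$ | $2$ |

Section 2 discusses earlier work, and Section 3 defines the models and the loss. Section 4 treats multiple criteria, Section 5 drops convexity and duality, and Section 6 concludes. Appendix A contains the proofs.

## 2. Related Literature

Conformal prediction supplies finite-sample coverage under exchangeability (Vovk et al. 2005), and its prediction sets have been used as uncertainty sets for robust optimization (Johnstone and Cox 2021, Patel et al. 2024). Target-based criteria were developed by Brown and Sim (2009) and Long et al. (2023). Constraints whose permitted violation grows with a distance already appear in Ben-Tal et al. (2006). The ConfRS model and its weighted-sum extension are due to Zhao et al. (2026).

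The closest results are equivalences for a single uncertain function. Wang et al. (2025) prove one for convex Wasserstein models, and Zhao et al. (2026) prove its conformal counterpart. Kurtz and van Parys (2026, Theorem 1) show, for compact convex–concave problems, that some satisficing solution is robust optimal at some radius. They also give a discrete example in which the satisficing solution is not robust optimal at any radius. Ma et al. (2026) obtain an equivalence for a screening problem. Ramachandra et al. (2021) illustrate the duality gap that arises for costs convex in the parameter. The supporting-hyperplane step in our proofs follows Wang et al. and Zhao et al. To our knowledge, the multi-criteria translation and the sharp constants in Table 1 are new.

Several of our tools come from other fields. The loss is a version of the coefficient of resource utilization of Debreu (1951), and the use of a fixed point to select weights follows Negishi (1960). Bazgan et al. (2022) and Helfrich et al. (2023) give tight constants for approximating a Pareto set by scalarizations. Their question concerns a single objective space, whereas ours compares optimality in fragilities with optimality in worst-case costs. Our calibration step is a standard nested conformal construction (Gupta et al. 2022).

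## 3. Problem Setup and the Translation Loss

### 3.1. Criteria, Targets, and Fragilities

Fix a context with forecast $\hat d\in\mathfrak D$ and score $s:\mathfrak D\to\mathbb R_+$, where $s(\hat d)=0$. A decision $x\in\mathcal X$ is evaluated by real-valued criteria $a_1(x,d),\dots,a_m(x,d)$. The first is the objective, and the others are constraint functions.

Criterion $i$ has a target $\tau_i$ and a finite baseline $\ell_i<\tau_i$ with $\ell_i\le\inf_x a_i(x,\hat d)$. The natural baseline is the best nominal value itself. We replace $a_i$ by $(a_i-\ell_i)/(\tau_i-\ell_i)$, so that throughout

$$a_i(x,\hat d)\ge0\quad\text{for all }x\text{ and }i,\qquad \tau=\mathbf 1. \tag{1}$$

All factors below therefore apply to costs in excess of the baseline. We write $e_i$ for the unit vectors and $\Delta_m$ for the probability simplex.

A decision $x$ *certifies* $(t,k)\in\mathbb R^m\times\mathbb R^m_+$ if

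$$a_i(x,d)\le t_i+k_i\,s(d)\qquad\text{for all }d\in\mathfrak D,\ i\in[m].$$

Let $\mathcal C$ be the set of pairs certified by some decision. It is upward closed, and it lies in $\mathbb R_+^{2m}$ by (1). We call $(x,k)$ *feasible* if $x$ certifies $(\mathbf 1,k)$. For an aggregation function $G$, the model $\mathrm{ConfRS}_G$ minimizes $G(k)$ over feasible pairs. Its value is $\kappa_G(\mathbf 1)$, where

$$\kappa_G(t):=\inf\{G(k):(t,k)\in\mathcal C\}.$$

For $\theta>0$, let $W_i(x,\theta):=\sup\{a_i(x,d):s(d)\le\theta\}$, which we assume to be finite. The reliability-based model with budgets $b$ is

$$\min_{x\in\mathcal X}\ W_1(x,\theta)\quad\text{s.t.}\quad W_i(x,\theta)\le b_i,\quad i=2,\dots,m. \tag{ConfRO}$$

The next two conditions are those of Zhao et al. (2026, Assumption 3), imposed on each criterion. We omit their third condition, which is $m=1$.

**Assumption 1 (Convexity).** The set $\mathcal X$ is convex, and each $a_i(\cdot,d)$ is convex.

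**Assumption 2 (Strong Duality).** For all $x$, $i$, and $\theta>0$,
$$W_i(x,\theta)=\inf_{k\ge0}\Big\{k\theta+\sup_{d\in\mathfrak D}\big(a_i(x,d)-k\,s(d)\big)\Big\}.$$

Assumption 1 makes $\mathcal C$ convex.

Our lower bounds mostly use *linear instances*. In these, $\mathfrak D=\mathbb R_+$, $\hat d=0$, $s(d)=d$, the set $\mathcal X$ is a polytope, and $a_i(x,d)=u_i(x)+v_i(x)d$ with $u_i$ and $v_i$ affine and nonnegative on $\mathcal X$. Both assumptions then hold, and $x$ certifies $(t,k)$ exactly when $u(x)\le t$ and $v(x)\le k$.

### 3.2. The Translation Loss

A feasible pair $(x,k)$ guarantees $W_i(x,\theta)\le1+\theta k_i$. Its targets thus imply the budgets $b=\mathbf 1+\theta k$ at radius $\theta$.

**Definition 1 (Translation Loss).** For a feasible pair $(x,k)$ and $\theta>0$, let
$$L(k,\theta):=\sup_{x'\in\mathcal X}\ \min_{i\in[m]}\ \frac{1+\theta k_i}{W_i(x',\theta)},$$
where a positive number divided by zero is $+\infty$.

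Taking $x'=x$ shows that $L\ge1$. The loss is nondecreasing in $k$.

**Proposition 1 (Meaning of the Loss).** *Let $(x,k)$ be feasible, let $b=\mathbf 1+\theta k$, and suppose $L(k,\theta)\le C$.*

*(i) The decision $x$ is feasible for ConfRO with objective value at most $b_1$. Every $x'$ with $W_i(x',\theta)<b_i/C$ for all $i\ge2$ has objective value at least $b_1/C$.*

*(ii) If $C=1$, Assumption 1 holds, and some decision satisfies the ConfRO constraints strictly, then $x$ is optimal for ConfRO.*

For $m=1$, a loss of $C$ is an ordinary approximation ratio. For $m\ge2$, it is a bicriteria guarantee in which the competitor's budgets are tightened by the same factor.

**Example 1 (Failure with Two Criteria).** Three plans have cost vectors $(1+d,\,1)$, $(1.55,\,0)$, and $(0,\,3.1d)$. They may be mixed with weights $(x_0,x_1,x_2)\in\Delta_3$. The first target requires $x_0+1.55x_1\le1$, so
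$$k_1+k_2\ge x_0+3.1x_2\ge1+0.1(1-x_0).$$
Minimizing $k_1+k_2$ therefore selects the first plan, whose worst-case costs are $(1+\theta,1)$. A mixture of the other two plans divides both costs by $(2+2\theta+1/\theta)/3.1$. This factor exceeds $1.55$ at every radius.

## 4. Reliability–Target Translation with Multiple Criteria

### 4.1. The Exact Loss of a Fixed Aggregation Norm

Let $G$ be a norm on $\mathbb R^m$, not necessarily monotone. We call $(\lambda,w)\in\mathbb R_+^{2m}$ a *supporting pair* if $\lambda\ne0$, $w^\top k\le G(k)$ for all $k\in\mathbb R^m$, and

$$\lambda^\top t+w^\top k\ge\lambda^\top\mathbf 1+\kappa_G(\mathbf 1)\qquad\text{for all }(t,k)\in\mathcal C. \tag{2}$$

Here $\lambda$ prices the targets and $w$ prices the fragilities. Criterion $i$ alone would suggest the radius $w_i/\lambda_i$. The following constant measures the cost of reconciling these radii.

**Definition 2 (Translation Constant).** Let $C(G)$ be the smallest $C\ge1$ such that

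$$\big(\mathbf 1^\top w-Cw_i\big)\,k_i\le(C-1)^2\,G(k) \tag{3}$$

for all $i\in[m]$, $k\in\mathbb R^m_+$, and $w\in\partial G(k)\cap\mathbb R^m_+$.

The constant is finite because the subgradients of a norm are bounded.

**Theorem 1 (Multi-Criteria Reliability–Target Translation).** *Suppose Assumptions 1 and 2 hold, $\mathrm{ConfRS}_G$ has an optimal pair, $\kappa_G(\mathbf 1)>0$, and $\beta\in\partial\kappa_G(\mathbf 1)$ is nonzero. Write $C=C(G)$ and $\lambda=-\beta$.*

*(i) There is a $w$ for which $(\lambda,w)$ is a supporting pair. For any such $w$, set $\sigma=\mathbf 1^\top w$ and*

$$\theta^*=\Big(\sum_{i=1}^m\gamma_i\lambda_i\Big)^{-1},\qquad
\gamma_i=\begin{cases}C/\sigma,& Cw_i\ge\sigma,\\[2pt](C-1)/(\sigma-w_i),&Cw_i<\sigma.\end{cases} \tag{4}$$

*Then every optimal pair $(x^*,k^*)$ satisfies $L(k^*,\theta^*)\le C(G)$.*

*(ii) For every $C'\in[1,C(G))$, some linear instance satisfies these hypotheses, has a unique optimal decision $x^*$, and has the following property. For every $\theta>0$, there is an $x'$ with $C'\,W_i(x',\theta)<W_i(x^*,\theta)$ for all $i$. In particular, the loss exceeds $C'$ at every radius.*

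For $m=1$ and $G=|\cdot|$, we have $w=\sigma=C=1$, and (4) becomes $\theta^*=-1/\beta$. Part (i) then says that every ConfRS decision solves ConfRO at that radius, which is Theorem 2(i) of Zhao et al. (2026). For any $m$, a nonzero subgradient exists whenever the targets are strictly attainable and relaxing them lowers $\kappa_G$.

### 4.2. An Optimal Aggregation Rule

A *fixed rule* is any map that selects a fragility vector from the attainable set $\mathcal K:=\{k:(\mathbf 1,k)\in\mathcal C\}$ as a function of $\mathcal K$ alone. This covers minimizing any prescribed function of $k$, convex or not, as well as lexicographic rules. With $\bar k=\mathbf 1^\top k/m$, define the mean–variance norm

$$G^{\mathrm{mv}}(k):=\Big(\bar k^{\,2}+\frac{(m-1)^2}{2m-1}\cdot\frac1m\sum_{i=1}^m(k_i-\bar k)^2\Big)^{1/2}. \tag{5}$$

**Theorem 2 (Optimal Fixed Rule).**

*(i) $C(G^{\mathrm{mv}})=2-1/m$.*

*(ii) For every fixed rule and every $C'<2-1/m$, there is a linear instance on which the selected vector has loss greater than $C'$ at every radius.*

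*(iii) Let $G(k)=\sum_i\pi_i|k_i|$ with positive weights, and let $M=\mathbf 1^\top\pi/\min_i\pi_i$. Then $C(G)=(1+\sqrt{4M-3})/2$. For $m\ge2$, the maximum norm has $C(\|\cdot\|_\infty)=2$.*

Since $M\ge m$, the best fixed weights are equal in the units of (1). In the original units, they are $1/(\tau_i-\ell_i)$. Their loss is the golden ratio at $m=2$ and grows like $\sqrt m$. The rule (5) has loss $3/2$ at $m=2$ and always stays below $2$. Using it only requires replacing the linear objective of ConfRS by a convex quadratic one.

### 4.3. Exact Translation through Instance-Dependent Weights

A fixed rule does not see how the fragilities respond to changes in the targets. We now let the weights depend on the entire instance. For $\nu\in\Delta_m$, write $\kappa_\nu$ for $\kappa_G$ with $G(k)=\nu^\top k$.

**Assumption 3 (Regular Targets).**

(a) $\mathcal C=\mathcal C_0+\mathbb R^{2m}_+$ for a compact set $\mathcal C_0$.

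(b) Some $(t^\circ,k^\circ)\in\mathcal C$ has $t_i^\circ<1$ for all $i$.

(c) $\kappa_\nu(\mathbf 1)>\inf_t\kappa_\nu(t)$ for every $\nu\in\Delta_m$.

Conditions (b) and (c) are the counterparts of an interior target and a negative subgradient. Condition (a) holds whenever $\mathcal C$ is a polyhedron. It also holds if $\mathcal X$ is compact, each $a_i(\cdot,d)$ is lower semicontinuous, and $a_i(x,d)\le\min\{B,\ a_i(x,\hat d)+Bs(d)\}$ for a constant $B$. In that case one can take $\mathcal C_0=\mathcal C\cap[0,B]^{2m}$.

**Theorem 3 (Exact Translation and Its Complexity).**

*(i) Under Assumptions 1–3, there are weights $\nu\in\Delta_m$ and a radius $\theta^*\in(0,\infty)$ such that*
$$\min_{x\in\mathcal X}\sum_{i=1}^m\nu_iW_i(x,\theta^*)=1+\theta^*\kappa_\nu(\mathbf 1).$$
*The $\nu$-weighted ConfRS problem has an optimal pair, and every optimal pair $(x^*,k^*)$ has $L(k^*,\theta^*)=1$.*

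*(ii) Given a rational linear instance satisfying Assumption 3, it is PPAD-hard to compute a feasible pair $(x,k)$ and a radius $\theta>0$ with $L(k,\theta)\le1+1/(45m)$.*

The single-function condition is therefore unnecessary for an exact translation. By Proposition 1(ii), the decision $x^*$ solves ConfRO at one common radius and at the implied budgets, provided those budgets can be met strictly. Part (ii) explains why fixed rules remain useful: the rule (5) needs one convex program, whereas exact translation is as hard as computing a Nash equilibrium.

## 5. Beyond Convexity and Duality: Translation and Calibration

### 5.1. A Sharp Factor of Two

We now replace Assumptions 1 and 2 by one condition that places no restriction on $\mathcal X$.

**Assumption 4 (Growth).** For all $x$ and $i$, the ratio $W_i(x,\theta)/\theta$ is nonincreasing in $\theta>0$.

Assumption 2 implies Assumption 4, because it expresses $W_i(x,\cdot)$ as an infimum of affine functions with nonnegative intercepts. Assumption 4 also holds if $\mathfrak D$ and $s$ are convex and

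$$a_i\big(x,(1-r)\hat d+rd\big)\ge r\,a_i(x,d)\qquad\text{for all }r\in[0,1],\ d\in\mathfrak D.$$

Costs concave in $d$ satisfy this inequality, and it is preserved by sums and maxima. With zero baselines, it therefore covers costs such as a makespan with nonnegative processing times, which is convex in $d$.

For a norm $G$, let $M(G):=G(\mathbf 1)\max\{\|k\|_\infty:k\ge0,\ G(k)=1\}$. This equals $1$ for the maximum norm, and it equals the number $M$ of Theorem 2(iii) for a weighted sum.

**Theorem 4 (Translation without Convexity or Duality).** *Suppose Assumption 4 holds.*

*(i) Every optimal pair $(x^*,k^*)$ of $\mathrm{ConfRS}_G$ with $k^*\ne0$ satisfies*
$$L(k^*,\theta^*)\le1+\sqrt{M(G)}\qquad\text{at}\qquad\theta^*=\sqrt{M(G)}\,/\,\|k^*\|_\infty.$$
*In particular, the maximum norm has loss at most $2$.*

*(ii) For every weighted sum with positive weights, no choice of radius guarantees a factor below $1+\sqrt M$. Moreover, for every $m$ and $C'<2$, there is an instance in which every feasible pair has loss greater than $C'$ at every radius. Both lower bounds hold even if one of Assumptions 1 and 2 is retained.*

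For $m=1$, part (i) is simple to state in the original units. Let $V(\theta)$ be the optimal ConfRO value. At $\theta^*=(\tau-\ell)/k^*$,
$$\tau\le V(\theta^*)\le W_1(x^*,\theta^*)\le2\tau-\ell.$$
Consider a mixed-integer model with a convex support, a convex score, and cost affine in $d$. If the target is 5% above a positive nominal optimum, the ConfRS decision is within 4.8% of the ConfRO optimum at $\theta^*$.

**Example 2 (Some Growth Condition Is Needed).** Let $m=1$, $s(d)=d\ge0$, and
$$a\big((x_0,y),d\big)=x_0(1+d)+2\big((1-x_0)d-y\big)_+,\qquad (x_0,y)\in[0,1]\times\mathbb R_+.$$
Assumption 1 holds. The slope for large $d$ is $2-x_0$, so ConfRS selects $x_0=1$. The decision $(0,\theta)$ has worst-case cost zero at radius $\theta$. The loss is thus infinite at every radius.

### 5.2. From the Matched Radius to a Reliability Level

Now let the context $Z$ and the outcome $D$ be random, with score $S=s(Z,D)$. Suppose that a measurable procedure, fixed before calibration, returns for each context $z$ a feasible pair $(x(z),k(z))$ and a radius $\theta(z)>0$ with loss at most $C$.

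All $m$ implied budgets hold simultaneously on the event $\{S\le\theta(Z)\}$. If $\theta(z)\equiv\theta^*$, this event has probability $F(\theta^*)$, where $F$ is the distribution function of $S$. This is the coverage formula of Zhao et al. (2026). When the radius varies with the context, the ratio $S/\theta(Z)$ can be calibrated instead.

**Corollary 1.** *Suppose Assumption 4 holds in every context, and the calibration pairs $(Z_j,D_j)_{j\le n}$ are exchangeable with $(Z,D)$. Let $\alpha\in(0,1)$ satisfy $\lceil(n+1)\alpha\rceil\le n$, and let $q$ be the $\lceil(n+1)\alpha\rceil$-th smallest of the ratios $s(Z_j,D_j)/\theta(Z_j)$. Then*
$$\mathbb P\big\{a_i(x(Z),D)\le1+q\,\theta(Z)\,k_i(Z)\ \text{ for all }i\big\}\ge\alpha.$$
*Whenever $q>0$, the loss at the calibrated radius $q\,\theta(z)$ is at most $C\max\{q,1/q\}$ in every context.*

## 6. Concluding Remarks

The correspondence between targets and reliability levels extends well beyond a single convex objective. With several criteria, it holds exactly for suitable weights and within the optimal factor $2-1/m$ for a fixed mean–variance rule. Without convexity or strong duality, it holds within the optimal factor $2$ under a growth condition. These bounds suggest scaling each fragility by its target slack and avoiding a plain sum when there are many criteria.

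The guarantees have limits. They refer to the budgets implied by the targets, and for $m\ge2$ a loss above one rules out only a simultaneous improvement of all criteria. We also leave open whether a polynomial-time method that inspects the whole instance can guarantee a constant loss below $2$ for all $m$.

## Appendix A. Proofs and Auxiliary Results

### A.1. Proofs for Section 3

**Proof of Proposition 1.** Feasibility of $(x,k)$ gives $W_i(x,\theta)\le b_i$ for all $i$. The bound $L\le C$ says that every $x'$ has an index $i$ with $W_i(x',\theta)\ge b_i/C$. This proves (i).

For (ii), suppose a ConfRO-feasible $x'$ has $W_1(x',\theta)<b_1$. Each $W_i(\cdot,\theta)$ is convex. Moving $x'$ slightly toward a strictly feasible decision therefore makes all $m$ inequalities strict, which contradicts $L\le1$. Hence the optimal value is at least $b_1\ge W_1(x,\theta)$. ∎

### A.2. Proofs for Sections 4.1 and 4.2

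We begin with three lemmas. The first turns a supporting hyperplane of $\mathcal C$ into a bound on the loss.

**Lemma A.1.** *Suppose Assumption 2 holds. Let $\lambda,w\in\mathbb R_+^m$ and $H>0$ satisfy $\lambda^\top t+w^\top k\ge H$ on $\mathcal C$. Fix $\theta>0$ and put $\nu_i=\max\{\lambda_i,w_i/\theta\}$. Then $\sum_i\nu_iW_i(x',\theta)\ge H$ for all $x'\in\mathcal X$, and every feasible pair $(x,k)$ satisfies*
$$L(k,\theta)\le H^{-1}\sum_i\nu_i(1+\theta k_i).$$

*Proof.* Fix $x'$ and $\varepsilon>0$. By Assumption 2, $x'$ certifies some $(t',k')$ with $t'_i+\theta k'_i\le W_i(x',\theta)+\varepsilon$ for all $i$. Since $t',k'\ge0$,
$$H\le\lambda^\top t'+w^\top k'\le\sum_i\nu_i(t'_i+\theta k'_i)\le\sum_i\nu_i\big(W_i(x',\theta)+\varepsilon\big).$$
Letting $\varepsilon\downarrow0$ proves the first claim.

In particular, some $W_i(x',\theta)$ is positive, so $r:=\min_i(1+\theta k_i)/W_i(x',\theta)$ is finite. Then $rH\le\sum_i\nu_i\,rW_i(x',\theta)\le\sum_i\nu_i(1+\theta k_i)$. ∎

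**Lemma A.2.** *Every norm $G$ on $\mathbb R^m$ has $C(G)\ge2-1/m$.*

*Proof.* Let $k$ minimize $G$ over $\mathcal K_0:=\{k\ge0:\mathbf 1^\top k\ge m\}$, and put $K=G(k)>0$. Recall that a minimizer of a finite convex function over a convex set has a subgradient that makes a nonnegative inner product with every feasible direction (Rockafellar 1970, Theorem 27.4). Thus some $w\in\partial G(k)$ satisfies $w^\top k'\ge w^\top k=K$ for all $k'\in\mathcal K_0$.

Taking $k'=me_j$ gives $w_j\ge K/m$ for every $j$, so $\mathbf 1^\top w\ge K$. Since $w^\top k=K$ and $\mathbf 1^\top k\ge m$, we have $w_j=K/m$ whenever $k_j>0$.

Choose $i$ with $k_i\ge1$. For $1\le C<2-1/m$, we have $C<m$, and therefore
$$(\mathbf 1^\top w-Cw_i)k_i\ge K(1-C/m)>(C-1)^2K.$$
The last step uses $1-C/m-(C-1)^2=C(2-1/m-C)$. Hence (3) fails for such $C$. ∎

**Lemma A.3.** *Let $k,w\in\mathbb R^m_+$, $K=w^\top k>0$, and $\sigma=\mathbf 1^\top w$. Suppose $C>1$ and an index $i$ satisfy $(C-1)^2K=(\sigma-Cw_i)k_i$. Put $\Lambda=k_i(\sigma-w_i)/(C-1)^2>0$. Then, for all $\theta>0$,*
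$$\Phi(\theta):=\Lambda(1+\theta k_i)+\sum_{j\ne i}w_j(1/\theta+k_j)\ge C(\Lambda+K).$$

*Proof.* The arithmetic–geometric mean inequality gives $\Lambda\theta k_i+(\sigma-w_i)/\theta\ge2(C-1)\Lambda$. The hypothesis can be rewritten as $(C-1)\Lambda=(C-1)K+w_ik_i$. Consequently,
$$\Phi(\theta)\ge\Lambda+2(C-1)\Lambda+K-w_ik_i=C\Lambda+CK.\qquad∎$$

**Proof of Theorem 1(i).** Write $K=\kappa_G(\mathbf 1)>0$.

*Existence of a supporting pair.* Since $\kappa_G$ is nonincreasing, $\lambda\ge0$. For $(t,k)\in\mathcal C$, the subgradient inequality gives
$$G(k)+\lambda^\top t\ge\kappa_G(t)+\lambda^\top t\ge K+\lambda^\top\mathbf 1.$$
Thus, for an optimal $k^\circ$, the point $(\mathbf 1,k^\circ)$ minimizes $G(k)+\lambda^\top t$ over the convex set $\mathcal C$. By the optimality condition recalled in Lemma A.2, some $w\in\partial G(k^\circ)$ satisfies
$$\lambda^\top(t-\mathbf 1)+w^\top(k-k^\circ)\ge0\quad\text{on }\mathcal C.$$
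Upward closedness of $\mathcal C$ forces $w\ge0$. Because $G$ is a norm, $w^\top k^\circ=K$ and $w^\top k\le G(k)$ for all $k$. Hence $(\lambda,w)$ is a supporting pair.

Now take any such $w$ and any optimal pair $(x^*,k^*)$. By (2), $K\le w^\top k^*\le G(k^*)=K$. It follows that $w\in\partial G(k^*)$ and $\sigma>0$, and that (3) applies to $(k^*,w)$.

*The coefficients.* Every $\gamma_i$ is positive. Indeed, $C>1$ when $m\ge2$ by Lemma A.2, and only the first case of (4) occurs when $m=1$. Hence $y:=1/\theta^*=\sum_i\gamma_i\lambda_i$ is positive. Put $r_i=(1-w_i\gamma_i)_+$. We claim that

$$\sigma\gamma_i+r_i=C,\qquad r_ik_i^*\le(C-1)K\gamma_i. \tag{A.1}$$

If $Cw_i\ge\sigma$, then $r_i=0$ and both relations are immediate. Otherwise, $r_i=(\sigma-Cw_i)/(\sigma-w_i)$. The first relation then follows by addition, and the second is (3) divided by $\sigma-w_i$.

*The bound.* Since $y\ge\gamma_i\lambda_i$, we have $(\lambda_i-w_iy)_+\le r_i\lambda_i$. Using (A.1),
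$$\begin{aligned}
\sum_i\max\{\lambda_i,w_iy\}\Big(1+\frac{k_i^*}{y}\Big)
&=\sigma y+K+\sum_i(\lambda_i-w_iy)_+\Big(1+\frac{k_i^*}y\Big)\\
&\le\sum_i\lambda_i(\sigma\gamma_i+r_i)+K+\frac1y\sum_i\lambda_ir_ik_i^*\\
&\le C\,\lambda^\top\mathbf 1+K+(C-1)K.
\end{aligned}$$
The last expression equals $C(\lambda^\top\mathbf 1+K)$. Lemma A.1 with $H=\lambda^\top\mathbf 1+K$ gives $L(k^*,\theta^*)\le C$. ∎

**Proof of Theorem 1(ii).** Since $C'<C(G)$, some triple $(k,w,i)$ violates (3) at $C'$. Put $K=G(k)=w^\top k>0$ and $\sigma=\mathbf 1^\top w$. The function $c\mapsto(c-1)^2K-(\sigma-cw_i)k_i$ is negative at $C'$ and tends to infinity, so it has a root $C>C'$. Take $\Lambda$ and $\Phi$ from Lemma A.3. Put $H=\Lambda+K$ and $H'=(1+\eta)H$, where $\eta>0$ satisfies $C/(1+\eta)>C'$.

*The instance.* Let $J=\{j\ne i:w_j>0\}$, which is nonempty because $\sigma>w_i$. The decisions are the vectors $(x_0,u,v)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^m_+$ with $v_j=0$ for $j\notin J$ and
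$$H'x_0+\Lambda u+w^\top v=H'.$$
The criteria are
$$a_i=x_0(1+k_id)+u,\qquad a_j=x_0(1+k_jd)+v_jd\quad(j\ne i).$$
Each criterion has best nominal value zero.

*The ConfRS solution.* If a decision certifies $(t,k')$, then $x_0+u\le t_i$ and $k'\ge x_0k+v$. Therefore
$$G(k')\ge w^\top k'\ge x_0K+H'(1-x_0)-\Lambda(t_i-x_0)=K-\Lambda(t_i-1)+\eta H(1-x_0).$$
The decision $x^*=(1,0,0)$ certifies $(\mathbf 1,k)$. The display thus shows that $\kappa_G(\mathbf 1)=K$, that $x^*$ is the only optimal decision, and that $-\Lambda e_i\in\partial\kappa_G(\mathbf 1)$. Moreover, $W_j(x^*,\theta)=1+\theta k_j$ for every $j$.

*The competitor.* Given $\theta>0$, let $\Gamma=\Phi(\theta)/H'$ and set
$$x_0=0,\qquad u=\frac{1+\theta k_i}{\Gamma},\qquad v_j=\frac{1/\theta+k_j}{\Gamma}\quad(j\in J).$$
This decision belongs to $\mathcal X$, and its worst-case values are at most $(1+\theta k_j)/\Gamma$ for all $j$. Lemma A.3 gives $\Gamma\ge C/(1+\eta)>C'$. ∎

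**Proof of Theorem 2.** *Part (i).* Let $C=2-1/m$ and $\rho=(m-1)^2/(2m-1)$. Direct calculation gives
$$1-C/m=C\rho/m=(C-1)^2.$$
Inequality (3) is trivial at $k=0$ and homogeneous in $k$, so we may assume $\bar k=1$. Write $k_i=1+\delta_i$ and $g=G^{\mathrm{mv}}(k)\ge1$. The gradient at $k$ has entries $w_i=(1+\rho\delta_i)/(mg)$, which sum to $1/g$. Hence
$$(\mathbf 1^\top w-Cw_i)k_i=\frac{(C-1)^2(1-\delta_i)(1+\delta_i)}{g}\le(C-1)^2g.$$
This proves $C(G^{\mathrm{mv}})\le2-1/m$, and Lemma A.2 gives equality.

*Part (ii).* The case $m=1$ is trivial, so let $m\ge2$. Let $k$ be the vector that the rule selects from the set $\mathcal K_0$ of Lemma A.2. We construct an instance with $\mathcal K=\mathcal K_0$. Because $L$ is nondecreasing in $k$, it suffices to treat the case $\mathbf 1^\top k=m$.

Choose $i$ with $k_i\ge1$ and let $w=\mathbf 1/m$, so that $K=\sigma=1$. The function $c\mapsto(c-1)^2-(1-c/m)k_i$ is nonpositive at $2-1/m$. It therefore has a root $C\ge2-1/m$. Take $\Lambda$ and $\Phi$ from Lemma A.3. For $\varepsilon>0$, let $a_j=u_j+v_jd$ on
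$$\mathcal X=\Big\{(u,v)\in\mathbb R_+^{2m}:\ \Lambda u_i+\varepsilon\mathbf 1^\top u+\tfrac1m\mathbf 1^\top v=\Lambda+\varepsilon m+1\Big\}.$$
Here $u\le\mathbf 1$ implies $\mathbf 1^\top v\ge m$. Conversely, $(\mathbf 1,v)\in\mathcal X$ for every $v\ge0$ with $\mathbf 1^\top v=m$. Thus $\mathcal K=\mathcal K_0$, and the rule selects $k$.

Given $\theta>0$, consider the decision with $u=e_i(1+\theta k_i)/\Gamma$, $v_i=0$, and $v_j=(1/\theta+k_j)/\Gamma$ for $j\ne i$, where
$$\Gamma=\frac{\Phi(\theta)+\varepsilon(1+\theta k_i)}{\Lambda+1+\varepsilon m}\ge\frac{C(\Lambda+1)}{\Lambda+1+\varepsilon m}.$$
It belongs to $\mathcal X$ and shows that $L(k,\theta)\ge\Gamma$. For small $\varepsilon$, the right-hand side exceeds $C'$.

*Part (iii).* For the weighted sum, every relevant subgradient has $0\le w\le\pi$, with $w_i=\pi_i$ whenever $k_i>0$. For $1\le C\le M$, it follows that
$$(\mathbf 1^\top w-Cw_i)k_i\le(M-C)\pi_ik_i\le(M-C)G(k).$$
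Equality holds at $k=e_i$ and $w=\pi$ when $\pi_i$ is the smallest weight. Thus $C(G)$ is the root in $[1,M]$ of $(C-1)^2=M-C$, which is $(1+\sqrt{4M-3})/2$.

For the maximum norm, $\mathbf 1^\top w\le1$ and $k_i\le G(k)$, so $C=2$ satisfies (3). Taking $k=\mathbf 1$ and $w=e_j$ with $j\ne i$ forces $(C-1)^2\ge1$. ∎

### A.3. Proofs for Section 4.3

**Proof of Theorem 3(i).** Since $\mathcal C$ is convex, we may replace $\mathcal C_0$ by its convex hull. Choose $B$ with $\mathcal C_0\subseteq[0,B]^{2m}$.

The quantities $\kappa_\nu(\mathbf 1)$ and $\inf_t\kappa_\nu(t)$ are the minima of $\nu^\top k$ over the nonempty compact sets $\mathcal C_0\cap\{t\le\mathbf 1\}$ and $\mathcal C_0$, respectively. Both are therefore continuous in $\nu$. By Assumption 3(c), their difference is at least some $\delta>0$ on $\Delta_m$. Choose $0<\theta_-<\theta_+$ such that $t_i^\circ+\theta_-k_i^\circ<1$ for all $i$ and $\theta_+\delta>B$.

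On $\mathcal C_0\times\Delta_m\times[\theta_-,\theta_+]$, consider the set-valued map that sends $(t,k,\nu,\theta)$ to
$$\operatorname*{arg\,min}_{(t',k')\in\mathcal C_0}\nu^\top(t'+\theta k')\ \times\ \operatorname*{arg\,max}_{\nu'\in\Delta_m}\nu'^\top t\ \times\ \operatorname*{arg\,max}_{\theta'\in[\theta_-,\theta_+]}\theta'(1-\nu^\top t).$$
It has a closed graph and nonempty convex values, and its domain is compact and convex. By the theorem of Kakutani (1941), it has a fixed point $(t,k,\nu,\theta)$. At this point, $\nu^\top t=\max_it_i$, and $(t,k)$ minimizes $\nu^\top(t'+\theta k')$ over all of $\mathcal C$.

Suppose $\nu^\top t>1$. Then $\theta=\theta_-$, and
$$1<\nu^\top(t+\theta k)\le\nu^\top(t^\circ+\theta_-k^\circ)<1,$$
which is impossible.

Suppose $\nu^\top t<1$. Then $\theta=\theta_+$ and $t\le\mathbf 1$. Let $(t^\flat,k^\flat)$ minimize $\nu^\top k'$ over $\mathcal C_0$. We have $\nu^\top k\ge\kappa_\nu(\mathbf 1)\ge\nu^\top k^\flat+\delta$, so
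$$\nu^\top(t+\theta k)\ge\theta\,\nu^\top k^\flat+\theta_+\delta>\nu^\top(t^\flat+\theta k^\flat).$$
This contradicts minimality.

Hence $\nu^\top t=1$ and $t\le\mathbf 1$. It follows that $(\mathbf 1,k)\in\mathcal C$ and
$$\nu^\top t'+\theta\,\nu^\top k'\ge1+\theta\,\nu^\top k\qquad\text{for all }(t',k')\in\mathcal C.$$
Setting $t'=\mathbf 1$ shows that $k$ attains $\kappa_\nu(\mathbf 1)$.

Now apply Lemma A.1 with $\lambda=\nu$, $w=\theta\nu$, and $H=1+\theta\kappa_\nu(\mathbf 1)$. It gives $\sum_i\nu_iW_i(x',\theta)\ge H$ for all $x'$. Every optimal pair $(x^*,k^*)$ satisfies
$$\sum_i\nu_iW_i(x^*,\theta)\le\sum_i\nu_i(1+\theta k_i^*)=H.$$
So $x^*$ attains the minimum, and the lemma gives $L(k^*,\theta)=1$. Take $\theta^*=\theta$. ∎

**Proof of Theorem 3(ii).** We use the following result of Chen et al. (2009). Given rational payoff matrices $R,Q\in[0,1]^{m\times m}$, it is PPAD-hard to find $\nu,y\in\Delta_m$ such that
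$$\max_i(Ry)_i-\nu^\top Ry\le1/m,\qquad\max_{y'\in\Delta_m}\nu^\top Q(y'-y)\le1/m.$$

*The instance.* Let $\mathcal X=\{(y,\zeta)\in\Delta_m\times[0,3]\}$ and $a_i=(u_i+v_id)/2$, where
$$u=Ry+\zeta\mathbf 1,\qquad v=(5-\zeta)\mathbf 1-(R+Q)y.$$
All entries of $u$ and $v$ lie in $[0,5]$. The set $\mathcal C$ is a polyhedron, and any decision with $\zeta=0$ meets the targets strictly. A feasible pair has $u\le2\cdot\mathbf 1$ and hence $\zeta\le2$. Raising $\zeta$ to $3$ then lowers every $v_i$ by at least one. Assumption 3 therefore holds.

*Recovering the row strategy.* Suppose $((y,\zeta),k)$ is feasible and $L(k,\theta)\le1+\varepsilon$, where $\varepsilon=1/(45m)$. Since $2k\ge v$, every decision $(y',\zeta')$ has an index $i$ with $(1+\varepsilon)(u_i'+\theta v_i')\ge2+\theta v_i$. By the minimax theorem, some $\nu\in\Delta_m$ satisfies
$$(1+\varepsilon)\,\nu^\top(u'+\theta v')\ge2+\theta\,\nu^\top v\qquad\text{for all }(y',\zeta')\in\mathcal X.$$
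Such a $\nu$ can be found by linear programming, because $\mathcal X$ has $2m$ vertices.

Put $g=2-\nu^\top u\ge0$ and $\xi=5\varepsilon(1+\theta)$. We have $\nu^\top(u'+\theta v')\le5(1+\theta)$ and
$$u+\theta v=\big((1-\theta)\zeta+5\theta\big)\mathbf 1+(1-\theta)(R+Q)y-Qy.$$
Therefore, for all $(y',\zeta')\in\mathcal X$,

$$g+(1-\theta)(\zeta-\zeta')+(1-\theta)\,\nu^\top(R+Q)(y-y')+\nu^\top Q(y'-y)\le\xi. \tag{A.2}$$

*The radius is close to one.* Set $y'=y$ in (A.2). If $\theta>1$, the choice $\zeta'=3$ gives $\theta-1\le\xi$, because $\zeta\le2$. If $\theta<1$, the choice $\zeta'=0$ and the inequality $g+\zeta=2-\nu^\top Ry\ge1$ give
$$1-\theta\le(1-\theta)(g+\zeta)\le g+(1-\theta)\zeta\le\xi.$$
Hence $|1-\theta|\le\xi$. Since $\varepsilon\le1/15$, this implies $\theta\le2$ and $\xi\le15\varepsilon$.

*Both regrets are small.* Taking $(y',\zeta')=(y,\zeta)$ in (A.2) gives
$$\max_i(Ry)_i-\nu^\top Ry=\max_iu_i-\nu^\top u\le g\le\xi.$$
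Taking $\zeta'=\zeta$ gives $\nu^\top Q(y'-y)\le\xi+2|1-\theta|\le3\xi$ for every $y'$. Since $3\xi\le45\varepsilon=1/m$, the pair $(\nu,y)$ solves the game. ∎

### A.4. Proofs for Section 5

**Proof of Theorem 4(i).** Write $M=M(G)$, $C=1+\sqrt M$, and $\theta=\theta^*$. Then $1+\theta k_i^*\le C$ for all $i$. Suppose $L(k^*,\theta)>C$. Then there are $x'\in\mathcal X$ and $r\in(0,1)$ with
$$W_i(x',\theta)\le r(1+\theta k_i^*)/C\le1\qquad\text{for all }i.$$
Let $k'=r(\mathbf 1/\theta+k^*)/C$. If $s(d)\le\theta$, then $a_i(x',d)\le1$. If $s(d)>\theta$, Assumption 4 gives
$$a_i(x',d)\le W_i(x',s(d))\le W_i(x',\theta)\,s(d)/\theta\le k_i'\,s(d).$$
Thus $(x',k')$ is feasible.

By the definition of $M$, we have $G(\mathbf 1)/\theta=G(\mathbf 1)\|k^*\|_\infty/\sqrt M\le\sqrt M\,G(k^*)$. The triangle inequality now yields $G(k')\le rG(k^*)<G(k^*)$, contradicting optimality. ∎

**Proof of Theorem 4(ii).** Let $i$ index a smallest weight, and scale the weights so that $\pi_i=1$ and $\mathbf 1^\top\pi=M$. Put $k=e_i$ and $C=1+\sqrt M$, and fix $\eta>0$. Both constructions below use $\mathfrak D=\mathbb R_+$ and $s(d)=d$.

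*Assumption 2 retained.* Let $\mathcal X$ consist of three decisions with criteria
$$a_j(x^0,d)=1+k_jd,\qquad a_j(x^1,d)=(1+\eta)k_j,\qquad a_j(x^2,d)=\frac{1+\eta}{C}\Big(\frac1{\sqrt M}+k_j\Big)d.$$
The decision $x^1$ misses target $i$. The minimum weighted fragilities of $x^0$ and $x^2$ are $1$ and $1+\eta$, respectively. Hence $(x^0,k)$ is the unique optimal pair.

For $\theta\ge\sqrt M$, comparison with $x^1$ gives $L(k,\theta)\ge(1+\theta)/(1+\eta)\ge C/(1+\eta)$. For $\theta\le\sqrt M$, comparison with $x^2$ gives the same bound, because $1/\theta+k_j\ge1/\sqrt M+k_j$.

*Assumption 1 retained.* Let $\mathcal X$ consist of the vectors $(x_0,u,v)\in\mathbb R_+\times\mathbb R_+\times\mathbb R_+^m$ with
$$2(1+\eta)x_0+u+\pi^\top v=2(1+\eta),$$
and let $a_j=x_0(1+k_jd)+\max\{k_ju,\ v_jd\}$. Assumptions 1 and 4 hold.

A feasible pair with fragility vector $k'$ has $x_0+u\le1$ and $k'\ge x_0k+v$. Hence $\pi^\top k'\ge1+2\eta(1-x_0)$, and the unique optimal pair has $x_0=1$ and $k'=k$.

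Given $\theta>0$, set $x_0=0$, $u=(1+\theta)/\Gamma$, and $v_j=(1/\theta+k_j)/\Gamma$, where
$$\Gamma=\frac{2+\theta+M/\theta}{2(1+\eta)}\ge\frac{C}{1+\eta}.$$
This decision belongs to $\mathcal X$ and has worst-case values $(1+\theta k_j)/\Gamma$. Therefore $L(k,\theta)\ge C/(1+\eta)$.

*Arbitrary rules.* Take either construction with one criterion, so that $C=2$, and repeat that criterion $m$ times. Every feasible pair then has $k'\ge\mathbf 1$. Consequently, $L(k',\theta)\ge L(\mathbf 1,\theta)\ge2/(1+\eta)$ for all $\theta>0$. Since $\eta>0$ is arbitrary, all the claims follow. ∎

**Proof of Corollary 1.** The calibration ratios and the test ratio $S/\theta(Z)$ are exchangeable. The split-conformal rank inequality (Vovk et al. 2005) therefore gives $\mathbb P\{S\le q\,\theta(Z)\}\ge\alpha$. On this event, feasibility gives $a_i(x(Z),D)\le1+k_i(Z)S\le1+q\,\theta(Z)k_i(Z)$ for all $i$.

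For the loss, note that $1+q\theta k_i\le\max\{1,q\}(1+\theta k_i)$. Monotonicity in the radius and Assumption 4 give $W_i(x',q\theta)\ge\min\{1,q\}\,W_i(x',\theta)$. Hence $L(k,q\theta)\le\max\{q,1/q\}\,L(k,\theta)$. ∎
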